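# From Covered Histories to Covered Tasks: Extrapolated Replay Removes the Exponential Horizon Cost of In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2026) bound the suboptimality of an in-context policy pretrained on $n$ offline trajectories of length $T$ by $\widetilde O(\sqrt L\,T^2n^{-1/4})$ plus approximation terms. Their coverage parameter $L$ refers to whole histories and is at least $|\mathcal A|^T$ for uniformly random data. We remove it. For Gaussian linear bandits and finite episodic MDPs of fixed dimension, under an arbitrary task prior, we compete with the best covered member of any finite class $\mathcal Q$ up to
$$\widetilde O\Big(T\,\big(\log|\mathcal Q|/n\big)^{1/(2C)}\Big).$$
Here $C$ is the ordinary coverage coefficient of a single task, and MDP trajectories must contain at least $\mathrm{polylog}(n)$ episodes. No realizability, Bellman completeness or logged propensities are needed. We prove that the exponent $1/(2C)$ is optimal in both models, and that exponential dependence on the task dimension cannot be avoided.

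## 1 Introduction

In-context reinforcement learning trains one sequence model on logs from many tasks, so that it can adapt to a new task from its interaction history (Laskin et al., 2022; Lee et al., 2023). When the logged actions are poor, imitating them is of little use. Lin et al. (2026) therefore fit a history-conditioned Q-function to Bellman targets, a method they call QTPT. Their main result, Proposition 3.5, covers linear bandits and finite-horizon MDPs. In both cases its statistical term is $\sqrt L\,T^2(\log|\mathcal Q|/n)^{1/4}$ up to logarithms, where $1/L$ is the smallest positive probability of a history–action pair.

This term is below the trivial value $2T$ only when $n\gtrsim L^2T^4$. Uniformly random data have $L\ge|\mathcal A|^T$, so the guarantee needs exponentially many trajectories in the very case that motivates the method.

We show that it is enough to cover each task in the usual state–action sense. If a log were $C$ times longer, any covered policy could be replayed on it for the full horizon. The result of that replay is a bounded function of a Gaussian or Poisson statistic. We estimate its expectation from the shorter log by analytic continuation in the noise level. Coverage then enters through the exponent of $n$, and the horizon enters linearly.

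Our contributions are the following.

1. We prove an oracle inequality for the suboptimality gap of Lin et al., with statistical term $\widetilde O(T(\log|\mathcal Q|/n)^{1/(2C)})$ (Theorem 3.7). For two Bernoulli arms and uniform data, it keeps their rate $n^{-1/4}$ and replaces a prefactor of at least $2^{T/2}T^2$ by $T\,\mathrm{polylog}(n)$.

2. We prove that no learner has a better exponent. For MDPs this holds with three states and two candidate priors. For linear bandits and learners that select from $\mathcal Q$, the joint dependence on $T$, $n$ and $\log|\mathcal Q|$ is tight up to logarithms (Propositions 3.8 and 3.9).

3. We show that exponentially many logs in the task dimension can be necessary, and that minimizing the Q-target loss does not achieve our bound.

### 1.1 Related Work

**Offline Reinforcement Learning.** Under Bellman completeness, residual methods attain the rate $n^{-1/2}$ (Xie and Jiang, 2020), with a horizon dependence now known to be tight (Xi and Xie, 2026). When histories serve as states, their concentrability coefficient is $|\mathcal A|^T$ for uniform data. Importance sampling needs no completeness but pays the same coefficient (Kearns et al., 1999).

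**Meta-RL and Partial Observability.** Existing ways around this cost use few latent tasks and interventions (Kwon et al., 2024), belief coverage and revealing conditions (Zhang and Jiang, 2025), or smoothness and coverage in belief space (Zhu and Lu, 2026). Rimon et al. (2022) estimate the prior from fully specified training tasks. We allow any prior and see each task through one off-policy trajectory.

**Replay.** Replay evaluation is due to Li et al. (2011), and our MDP simulator is the queue evaluator of Mandel et al. (2016). Replay shortens the usable horizon, a problem studied by Nicol et al. (2014). Our Gaussian simulator uses the noise splitting familiar from data fission (Leiner et al., 2021) and adaptive Gaussian composition (Smith and Thakurta, 2022).

**Extrapolation.** Predicting a larger sample from a smaller one goes back to Good and Toulmin (1956); see also Orlitsky et al. (2016). The closest work in method is Polyanskiy and Wu (2019), who use complex analysis to obtain sharp exponents for unseen species. Our Gaussian estimator is a constructive form of the classical stability of the backward heat equation (Agmon and Nirenberg, 1963), using Carleman's exponential weight. Our Poisson kernels are the quasiprobabilities of Cahill and Glauber (1969). Teh and Polyanskiy (2023) give a different comparison of Poisson and Gaussian channels. Our contribution is to join extrapolation to replay and to determine the resulting rate for learning adaptive policies.

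## 2 Model Setting

### 2.1 Preliminaries

The data are $n$ independent logs of length $T$, each from a fresh task $M\sim\Lambda$. A policy maps the history and current state to an action. Let $V_M^\pi$ be its expected total reward in $M$, and let $V^*_M=\sup_\pi V^\pi_M$. Put
$$J(\pi)=\mathbb E_{M\sim\Lambda}V_M^\pi,\qquad \mathsf{Subopt}_\Lambda(\pi)=\mathbb E_{M\sim\Lambda}[V_M^*-V_M^\pi].$$
A maximizer of $J$ is *Bayes-optimal*. The learner has a finite class $\mathcal Q$ of history-conditioned Q-functions, such as finite-precision Transformers. Let $\Pi$ be the set of their greedy policies. As in Lin et al., the test prior satisfies $d\Lambda_{\rm test}/d\Lambda\le C_\Lambda$.

**Linear bandits.** A task consists of $w\in\mathbb R^d$ and action sets $\mathcal A_1,\dots,\mathcal A_T$, with $|\langle a,w\rangle|\le1$ for all available actions. The reward is $\langle a_t,w\rangle$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ known. A log records the action sets, actions and rewards. Its Gram matrix is $G=\sum_ta_ta_t^\top$.

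**MDPs.** A trajectory has $K$ episodes of $H$ steps, so $T=KH$. The sets $\mathcal S$ and $\mathcal A$ and the reward alphabet $\mathcal R\subset[-1,1]$ are finite. A *site* $j$ is a state–action pair or the reset that starts an episode. Each visit to $j$ produces a recorded *outcome* drawn from $p_M(\cdot|j)$, namely a reward and next state, or an initial state. There are $D=|\mathcal S|(1+|\mathcal S||\mathcal A||\mathcal R|)$ site–outcome pairs. Let $h_j\in[1,H]$ bound the number of visits to $j$ in one episode. If the state includes the step index, we can take $h_j=1$.

Throughout, $Z$ is a standard Gaussian vector, and $\mathrm{Poi}(\theta)$ is a vector of independent Poisson variables with means $\theta$.

### 2.2 Algorithm

Fix $C\ge1$, $\eta\in(0,1/2]$ and $\delta\in(0,1)$, and let $\iota=\log(2|\mathcal Q|/\delta)$. With $\mu$ from Assumption 3.1 below, define the following parameters.

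| Model | $V$ | $\varepsilon$ | $\kappa$ |
|---|---|---|---|
| Linear bandit | $T+\sigma\sqrt{T\log(en)}$ | $\sqrt{\iota/n}$ | $\eta^{-(d+1)/2}$ |
| MDP | $T$ | $\max\{\sqrt{\iota/n},\ 5De^{-\eta^3\mu K/3000}\}$ | $(10/\eta)^{3D+1}$ |

Let $b=\kappa\,\varepsilon^{(1-\eta)/C}$. We assume $\varepsilon\le1$, since otherwise the final bound is trivial. Then $\varepsilon\le b$.

> **Algorithm 1 (Extrapolated Replay).**
> 1. For every log and every $\pi\in\Pi$, compute the score $S_\pi$ defined below.
> 2. Let $\bar S_\pi$ be its average over the $n$ logs.
> 3. Deploy $\hat\pi\in\arg\max_{\pi\in\Pi}\bar S_\pi$.

**The score for linear bandits.** Given $y\in\mathbb R^d$, simulate $\pi$ on the logged action sets, starting from $\Gamma_1=CG$ and $z_1=\sigma\Gamma_1^{1/2}y$. When $\pi$ chooses $a$ in round $t$, stop and return $-V$ unless $aa^\top\preceq\Gamma_t$. Otherwise draw $Z_t\sim N(0,1)$ and set
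$$r=a^\top\Gamma_t^+z_t+\sigma\sqrt{1-a^\top\Gamma_t^+a}\;Z_t,\qquad z_{t+1}=z_t-ar,\qquad \Gamma_{t+1}=\Gamma_t-aa^\top,\tag{1}$$
where $\Gamma_t^+$ is the pseudoinverse. Give $\pi$ the reward $r$. After $T$ rounds, return the total reward clipped to $[-V,V]$.

Let $Vf_\pi(y)$ be the expected return of this simulation. Take $\psi_\pi$ from Proposition 3.4, applied to $f_\pi$ with $\rho=\eta$. The score is
$$S_\pi=V\psi_\pi(Y),\qquad Y=\sigma^{-1}\Gamma_1^{1/2}G^{-1}\sum_ta_tr_t,$$
where the sum uses the logged actions and rewards.

**The score for MDPs.** Given a table $x\in\mathbb N^D$, form for each site $j$ a uniformly shuffled queue with $x_{j,y}$ copies of each outcome $y$. Run $\pi$ for $K$ episodes, reading outcomes from the queues. Return the total reward, or $-T$ if a needed queue is empty. Let $Tf_\pi(x)$ be the expected return. Take $\psi_\pi$ from Proposition 3.5, applied to $f_\pi$ with $\rho=\eta/10$ and ratio $C'=C/(1-7\rho)$.

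Call the first $\lceil\rho K\rceil$ episodes of the log the *pilot*. Let $\hat d_j$ be their average number of visits to $j$; in case (ii) of Assumption 3.1, use the known value $d_M(j)$ instead. Draw independent $P_j\sim\mathrm{Poi}(m_j)$, where $m_j=(1-5\rho)K\hat d_j$. Let $X$ count the outcomes of the first $P_j$ visits to each site $j$ after the pilot. Set $S_\pi=T\psi_\pi(X)$, or $S_\pi=0$ if some site has too few visits.

### 2.3 Analysis Framework

Let $J^{\rm rep}(\pi)$ be the expected return of the simulator when its input comes from a log that is $C$ times as informative ($C'$ times for MDPs). Then
$$\bar S_\pi-J(\pi)=\underbrace{\bar S_\pi-\mathbb ES_\pi}_{\text{sampling error}}+\underbrace{\mathbb ES_\pi-J^{\rm rep}(\pi)}_{\text{extrapolation bias}}+\underbrace{J^{\rm rep}(\pi)-J(\pi)}_{\text{replay bias}}.$$
Balancing the first two terms gives the exponent $1/(2C)$. Apart from a clipping error, the third term is nonpositive. For this reason only the comparator has to be covered.

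## 3 Main Analysis and Results

The behavior policy may be unknown and may depend on the task.

**Assumption 3.1 (Logging).**

(a) *Linear bandits.* Given $M$, the logged actions are independent of the reward noise, and $G$ is invertible.

(b) *MDPs.* For a known $\mu\in(0,1]$, there are numbers $d_M(j)\in\{0\}\cup[\mu h_j,\infty)$ such that one of the following holds.

- (i) Given $M$, the logged episodes are i.i.d., with $d_M(j)$ expected visits to $j$.
- (ii) The numbers $d_M(j)$ are known and do not depend on $M$. Given $M$ and the earlier episodes, each episode has at least $d_M(j)$ expected visits to $j$.

Case (ii) allows adaptive logging. The parameter $\mu$ is the state–action analogue of $1/L$.

**Definition 3.2 (Overflow).** Draw $M\sim\Lambda$, then a log and an independent run of $\pi$ in $M$. For linear bandits, $\gamma_C(\pi)$ is the probability that the Gram matrix of the run is not $\preceq CG$. For MDPs, it is the probability that the run visits some site $j$ more than $CKd_M(j)$ times.

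**Lemma 3.3 (Single-Task Coverage Controls Overflow).**

(a) If $\Sigma\succ0$ and all available actions satisfy $a^\top\Sigma^{-1}a\le C$, then $\gamma_C(\pi)\le\Pr(G\not\succeq T\Sigma)$ for every $\pi$. In particular, $\|a\|\le1$ and $\lambda_{\min}(G)\ge\alpha T$ give $\gamma_{1/\alpha}\equiv0$.

(b) Say that $\pi$ has *concentrability* $C_0\ge1$ if, given $M$ and the earlier episodes, each of its episodes has at most $C_0d_M(j)$ expected visits to each site $j$. Then $\gamma_{(1+\eta)C_0}(\pi)\le De^{-\eta^2\mu K/3}\le\varepsilon$.

### 3.1 Bound of Extrapolation Bias

**Proposition 3.4 (Gaussian Extrapolation).** Let $f:\mathbb R^d\to[-1,1]$ be measurable, $C\ge1$, $\rho\in(0,1/2]$ and $\varepsilon\in(0,1]$. Put $\beta=\rho^{-(d+1)/2}\varepsilon^{(1-\rho)/C}$. There is a function $\psi$ with $\|\psi\|_\infty\le\beta/\varepsilon$ such that
$$\big|\mathbb E\psi(u+\sqrt CZ)-\mathbb Ef(u+Z)\big|\le\beta\qquad\text{for all }u\in\mathbb R^d.$$

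**Proposition 3.5 (Poisson Extrapolation).** Let $f:\mathbb N^D\to[-1,1]$, $C\ge1$, $\rho\in(0,1/3)$ and $\varepsilon\in(0,1]$. Put $\beta=\rho^{-3D-1}\varepsilon^{(1-3\rho)/C}$. There is a function $\psi$ with $\|\psi\|_\infty\le\beta/\varepsilon$ such that
$$\big|\mathbb E\psi(\mathrm{Poi}(\theta))-\mathbb Ef(\mathrm{Poi}(C\theta))\big|\le\beta\qquad\text{for all }\theta\in[0,\infty)^D.$$

Neither bound depends on the size of the parameter, so neither introduces a power of $T$. Neither requires $f$ to be smooth, so the policy can be arbitrary.

### 3.2 Bound of Score Bias

**Proposition 3.6 (Bias and Range of the Score).** Under Assumption 3.1, in both models and for every policy $\pi$,
$$|S_\pi|\le Vb/\varepsilon,\qquad J(\pi)-2V\gamma_C(\pi)-4Vb\ \le\ \mathbb ES_\pi\ \le\ J(\pi)+2Vb.$$

### 3.3 Final Bound

**Theorem 3.7 (Upper Bound of Extrapolated Replay).** Under Assumption 3.1, for every prior $\Lambda$, with probability at least $1-\delta$,
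$$\mathsf{Subopt}_{\Lambda_{\rm test}}(\hat\pi)\le C_\Lambda\Big[\min_{\pi\in\Pi}\big\{\mathsf{Subopt}_\Lambda(\pi)+2V\gamma_C(\pi)\big\}+9V\kappa\,\varepsilon^{(1-\eta)/C}\Big].$$
In particular, let $n\ge8$ and $\eta=1/\log n$.

*Linear bandit.* Every $\pi\in\Pi$ with $\gamma_C(\pi)=0$ satisfies
$$J(\pi)-J(\hat\pi)\le O\Big(\big(T+\sigma\sqrt{T\log n}\big)(\log n)^{(d+1)/2}(\iota/n)^{1/(2C)}\Big).$$

*MDP.* Suppose $\mu K\ge3000\log^3n\,\log(5Dn)$, and take $C=(1+\eta)C_0$. Every $\pi\in\Pi$ with concentrability $C_0$ satisfies
$$J(\pi)-J(\hat\pi)\le O\Big(T(10\log n)^{3D+1}(\iota/n)^{1/(2C_0)}\Big).$$

The implied constants are absolute.

The minimum in the theorem replaces the approximation terms of Lin et al., including their term $\sqrt L\,TB$, where $B$ bounds the Bellman error. When the best member of $\Pi$ has no overflow, this minimum is the least training suboptimality that any output from $\mathcal Q$ can have.

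**In terms of the parameter $L$.** Suppose the episodes are i.i.d. given $M$, and every possible history–action pair has probability at least $1/L$. Repeating a one-episode history $K$ times shows that each possible one, up to its last action, has probability at least $L^{-1/K}$. Every policy that stays in the support therefore has concentrability $C_0=L^{1/K}$, and we may take $\mu=L^{-1/K}/H$. Our bound thus depends on $L$ only through its $K$th root.

**When no class is given.** In an MDP, the posterior depends only on the table of counts. By backward induction, some Bayes-optimal policy is a function of that table and the current state. These policies form a class with $\log|\Pi|\le|\mathcal S|(T+1)^D\log|\mathcal A|$. Fix $D$, $\mu$ and a concentrability bound valid for all policies, and take $\eta=1/2$. For any prior, $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$ logs then give a policy within $\epsilon$ of Bayes-optimal, provided $K\gtrsim\log(2T/\epsilon)$.

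**Why the objective has to change.** The following example adapts one of Zhang and Jiang (2025). Take two arms with deterministic rewards $1$ and $0$, uniform logging, and even $T$. Obtain $Q'$ from $Q^*$ by swapping the two action values at every history that begins with $T/2$ pulls of the good arm. With probability at least $1-n2^{-T/2}$, no log contains such a history. Then $Q'$ has zero Q-target loss, although its greedy policy loses $T/2$. Theorem 3.7 applies to this example with $\gamma_2\equiv0$.

### 3.4 Lower Bounds

**Proposition 3.8 (Lower Bound on Linear Bandits).** Let $C\ge1$ and $\sigma>0$, and let $q\ge1$ be an integer. Each part below gives a known family of priors, a known behavior policy satisfying Assumption 3.1 with $\gamma_C\equiv0$, and a class $\Pi$. The *gap* of a learner is the worst case over the family of $\mathbb E[\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)]$.

For $q>1$, the learner must output a member of $\Pi$. For $q=1$, it may output any policy, and $\Pi$ contains a Bayes-optimal policy for each prior.

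(a) For integers $1\le N\le n$ and $T\ge q+40\sigma^2\log^2(4n/N)$, there is a family with $d=2$ and $|\Pi|=2^N$ on which every learner has gap at least $\frac q{72}(N/n)^{1/(2C)}$.

(b) If $C>1$, there is $c>0$ such that for all large $d$ there is a family with $|\Pi|=2$ and $T=q+O_{C,\sigma}(d)$ on which every learner has gap at least $q/16$ whenever $n\le e^{cd}$.

Taking $q=\lfloor T/2\rfloor$ in part (a) matches Theorem 3.7 up to logarithms. Part (b) rules out every bound of the form $\mathrm{poly}(d,T)\,n^{-c'}$ with $c'>0$ independent of $d$.

**Proposition 3.9 (Lower Bound on Finite-Horizon MDPs).** There is an absolute constant $c>0$ with the following property. Let $C\ge2$, $H\ge1$ and $n\ge1$, and let $K\ge c^{-1}\log^3(4n)$ be even. There are two priors on MDPs with three states and two actions, and a known Markov behavior policy satisfying Assumption 3.1(b)(i) with $\mu=1/(2C)$, such that:

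- each prior has a Bayes-optimal policy with concentrability $C$;
- every learner satisfies, under one of the two priors,
$$\mathbb E\big[\max_\pi J(\pi)-J(\hat\pi)\big]\ge c\,TK^{-4}\,n^{-1/(2C)}.$$

For fixed $C$ and $\log^4n\lesssim K\le n^{o(1)}$, the minimax gap on this family is therefore $Tn^{-1/(2C)+o(1)}$.

## 4 Limitations

The theorem concerns a new selection rule, and we give no efficient implementation of it. The MDP bound stops improving at an error exponentially small in $K$. We claim no gain over importance sampling for the exponentially large samples at which that method becomes effective.

Our hypotheses are not uniformly weaker than those of Lin et al. We require finite MDPs and the logging conditions of Assumption 3.1. For bandits we require Gaussian noise and coverage within each log, whereas their Gram condition pools the logs.

The bandit lower bounds use time-varying action sets. The factor $T$ is shown to be tight for selection from a class, and for MDPs with few, long episodes. It need not be tight for unrestricted learners when episodes are short.

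## 5 Conclusion and Future Work

In fixed dimension, offline pretraining does not need to cover histories. Coverage of single tasks gives an error linear in the horizon, and the coverage coefficient $C$ determines the optimal exponent $1/(2C)$. Two questions remain open: the sharp horizon dependence for unrestricted learners with short episodes, and whether a tractable training loss attains the same exponent.

## Appendix A Proofs

We use two standard facts.

**Chernoff bounds.** Let $X$ be a Poisson variable or a sum of adapted $[0,1]$-valued variables, and let $\rho\in(0,1]$. If the mean (respectively, the sum of conditional means) is at most $m$, then $\Pr(X>(1+\rho)m)\le e^{-\rho^2m/3}$. If it is at least $m$, then $\Pr(X<(1-\rho)m)\le e^{-\rho^2m/3}$.

**Le Cam's inequality.** If $\int\sqrt{dP\,dP'}\ge1-\frac1{2n}$, then
$$\int\min(dP^{\otimes n},dP'^{\otimes n})\ge\tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ge\tfrac18.\tag{2}$$

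### A.1 Proofs Related to the Extrapolation Bias

#### A.1.1 Proof of Proposition 3.4

For $\operatorname{Re}\zeta>0$, let $\varphi_\zeta(x)=(2\pi\zeta)^{-d/2}e^{-|x|^2/(2\zeta)}$, using principal powers. Gaussian integration gives
$$\|\varphi_\zeta\|_1=\big(|\zeta|/\operatorname{Re}\zeta\big)^{d/2},\qquad\varphi_\zeta*\varphi_C=\varphi_{\zeta+C}.$$
Let $\lambda=\log(1/\varepsilon)/C$. With vertical lines oriented upward, define
$$k(\zeta)=\frac{e^{\lambda(\zeta-1)}}{\zeta^{d/2+1}(\zeta-1)},\qquad \psi(y)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=C+\rho}k(\zeta)\,(f*\varphi_{\zeta-C})(y)\,d\zeta.$$
The function $\psi$ is real by conjugation symmetry. For $x\in\{\rho,C+\rho\}$, Cauchy–Schwarz gives
$$\frac1{2\pi}\int_{\operatorname{Re}\zeta=x}\frac{|d\zeta|}{|\zeta||\zeta-1|}\le\frac1{2\sqrt{x|x-1|}}\le\rho^{-1/2}.\tag{3}$$

On the line $\operatorname{Re}\zeta=C+\rho$ we have $|\zeta-C|\le|\zeta|$, so $\|\varphi_{\zeta-C}\|_1\le(|\zeta|/\rho)^{d/2}$. By (3), the integral converges absolutely and
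$$\|\psi\|_\infty\le\rho^{-(d+1)/2}e^{\lambda(C+\rho-1)}=\beta/\varepsilon.$$

Fix $u$ and let $F(\zeta)=(f*\varphi_\zeta)(u)$, which is holomorphic for $\operatorname{Re}\zeta>0$. By Fubini's theorem,
$$\mathbb E\psi(u+\sqrt CZ)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=C+\rho}kF\,d\zeta.$$
In the strip $\rho\le\operatorname{Re}\zeta\le C+\rho$ we have $|F(\zeta)|\le(|\zeta|/\rho)^{d/2}$, so $kF=O(|\operatorname{Im}\zeta|^{-2})$. The only possible pole is at $1$, with residue $F(1)=\mathbb Ef(u+Z)$. Moving the contour and using (3) gives
$$\big|\mathbb E\psi(u+\sqrt CZ)-F(1)\big|=\Big|\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\rho}kF\,d\zeta\Big|\le\rho^{-(d+1)/2}e^{-\lambda(1-\rho)}=\beta.\qquad\blacksquare$$

#### A.1.2 Proof of Proposition 3.5

**Step 1 (Signed kernels).** Let $d\alpha$ denote area measure on $\mathbb C$ divided by $\pi$. Both
$$g_v(\alpha)=v^{-1}e^{-|\alpha|^2/v}\quad\text{and}\quad p_m(\alpha)=e^{-|\alpha|^2}|\alpha|^{2m}/m!$$
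are probability densities. Define $A_{mk}(\alpha)$ by the Taylor expansion
$$e^{\bar\alpha z-|\alpha|^2/2}\frac{(z-\alpha)^k}{\sqrt{k!}}=\sum_{m\ge0}A_{mk}(\alpha)\frac{z^m}{\sqrt{m!}}.$$
The squared modulus of the left side, multiplied by $e^{-|z|^2}$, equals $p_k(z-\alpha)$. Let $U$ be uniform on the unit circle. Parseval's identity on $|z|=|u|$ gives
$$\sum_m|A_{mk}(\alpha)|^2p_m(u)=\mathbb E\,p_k(Uu-\alpha).\tag{4}$$
Integrating (4) in $u$ gives $\sum_m|A_{mk}(\alpha)|^2=1$. Integrating it in $\alpha$ and comparing power series in $|u|^2$ gives $\int|A_{mk}|^2d\alpha=1$.

Put $t=-(1-\rho)/(1+\rho)$ and $\chi_m=(1-t)\sum_kt^k|A_{mk}|^2$. Since $(1-t)/(1-|t|)=1/\rho$,
$$\sum_m|\chi_m(\alpha)|\le1/\rho,\qquad\int|\chi_m|\,d\alpha\le1/\rho.\tag{5}$$
Summing (4) against $(1-t)t^k$ gives
$$\sum_mp_m(u)\chi_m(\alpha)=\mathbb E\,g_{(1+\rho)/2}(\alpha-Uu).\tag{6}$$
Convolve (6) in $\alpha$ with $g_{(1-\rho)/2}$. The right side becomes $\mathbb E\,p_0(\alpha-Uu)$, which equals $\sum_mp_m(u)p_m(\alpha)$ by (4) with $k=0$. Comparing coefficients gives
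$$\chi_m*g_{(1-\rho)/2}=p_m.\tag{7}$$

**Step 2 (Transfer).** For $x\in\mathbb N^D$ and $\alpha\in\mathbb C^D$, let $\chi_x(\alpha)=\prod_i\chi_{x_i}(\alpha_i)$. Let $W_v\in\mathbb C^D$ have independent coordinates with density $g_v$. Write $|z|^2$ for the vector of squared moduli of $z\in\mathbb C^D$.

Set $\tilde f=\sum_xf(x)\chi_x$. By (5) and (7),
$$\|\tilde f\|_\infty\le\rho^{-D},\qquad\mathbb E\tilde f(z+W_{(1-\rho)/2})=\mathbb Ef(\mathrm{Poi}(|z|^2)).$$
After rescaling, apply Proposition 3.4 in dimension $2D$ with variance ratio $C(1+\rho)/(1-\rho)$. Note that $(1-\rho)^2/(1+\rho)\ge1-3\rho$. We obtain $\tilde\psi$ with $\|\tilde\psi\|_\infty\le\rho^D\beta/\varepsilon$ and
$$\big|\mathbb E\tilde\psi(z+W_{C(1+\rho)/2})-\mathbb Ef(\mathrm{Poi}(|z|^2))\big|\le\rho^D\beta\quad\text{for all }z.\tag{8}$$

Define $\psi(x)=\int\tilde\psi(\sqrt C\alpha)\chi_x(\alpha)\,d\alpha$. By (5), $\|\psi\|_\infty\le\beta/\varepsilon$. By (6),
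$$\mathbb E\psi(\mathrm{Poi}(\theta))=\mathbb E\tilde\psi(z+W_{C(1+\rho)/2}),$$
where $z_i=U_i\sqrt{C\theta_i}$ with independent uniform phases $U_i$. Since $|z|^2=C\theta$ for every choice of phases, (8) completes the proof. $\blacksquare$

### A.2 Proofs Related to the Score Bias and the Final Bound

#### A.2.1 Proof of Lemma 3.3

For (a), the condition $a^\top\Sigma^{-1}a\le C$ gives $aa^\top\preceq C\Sigma$. Every run therefore has Gram matrix at most $CT\Sigma$.

For (b), sites with $d_M(j)=0$ are almost surely not visited. For each other site, apply the Chernoff bound to the visit counts divided by $h_j$, with $m=C_0Kd_M(j)/h_j\ge\mu K$. There are at most $D$ sites. $\blacksquare$

#### A.2.2 Proof of Proposition 3.6

In both models, the quantity $\beta$ from the extrapolation step is at most $b$. For MDPs this uses $(1-3\rho)(1-7\rho)\ge1-\eta$. Hence $|S_\pi|\le Vb/\varepsilon$.

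**Linear bandits.** Condition on $M$ and the logged actions, and put $u=\sigma^{-1}\Gamma_1^{1/2}w$. Then $Y\sim N(u,CI)$. By Proposition 3.4, the conditional mean of $S_\pi$ is within $Vb$ of $V\,\mathbb Ef_\pi(u+Z)$.

Run the simulator on the input $u+Z$. We claim that, given the simulated history, $z_t\sim N(\Gamma_tw,\sigma^2\Gamma_t)$. This holds for $t=1$. If $aa^\top\preceq\Gamma_t$, then $a$ lies in the range of $\Gamma_t$ and $a^\top\Gamma_t^+a\le1$. By (1), the pair $(r,z_t)$ is then jointly Gaussian, with
$$\mathbb Er=\langle a,w\rangle,\qquad\operatorname{Var}r=\sigma^2,\qquad\operatorname{Cov}(z_t,r)=\sigma^2a.$$
So $z_{t+1}=z_t-ar$ is independent of $r$ and has law $N(\Gamma_{t+1}w,\sigma^2\Gamma_{t+1})$. This proves the claim.

The simulation can therefore be coupled with a true run of $\pi$, with total reward $R$. It returns $-V$ on overflow and $\operatorname{clip}(R)$ otherwise. After we remove the conditioning, its mean lies between $\mathbb E\operatorname{clip}(R)-2V\gamma_C(\pi)$ and $\mathbb E\operatorname{clip}(R)$.

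The total noise $W$ of the run is $N(0,\sigma^2T)$, and $|R|\le T+|W|$. Thus
$$|\mathbb E\operatorname{clip}(R)-J(\pi)|\le\mathbb E\big(|W|-\sigma\sqrt{T\log(en)}\big)_+\le\sigma\sqrt{T/(en)}\le V\varepsilon\le Vb.$$
Adding the errors proves the result.

**MDPs.** Condition on $M$. Generate the outcomes after the pilot by reading, at each site $j$, an independent infinite i.i.d. sequence with law $p_M(\cdot|j)$. Let $N_j$ be the number of entries that the log reads.

Let $\tilde X$ count the first $P_j$ entries of each sequence, whether or not they are read. Given the pilot, $\tilde X\sim\mathrm{Poi}(\theta)$ with $\theta_{j,y}=m_jp_M(y|j)$. Also let $X'\sim\mathrm{Poi}(C'\theta)$ and $P'_j=\sum_yX'_{j,y}$.

If $d_M(j)=0$, then $m_j=P_j=P_j'=0$. For any other site, write $d_j=d_M(j)$ and $x=e^{-\rho^3\mu K/3}$. Since $\varepsilon\le1$, we have $\rho K\ge1$, so at least $(1-2\rho)K$ episodes follow the pilot. The Chernoff bounds give four statements.

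1. Except with probability $2x$, we have $|\hat d_j-d_j|\le\rho d_j$, and so $(1-6\rho)Kd_j\le m_j\le(1-4\rho)Kd_j$.
2. Except with probability $x$, we have $N_j\ge(1-3\rho)Kd_j$.
3. Given statement 1, except with probability $x$, we have $P_j\le(1+\rho)(1-4\rho)Kd_j\le(1-3\rho)Kd_j$.
4. Given statement 1, except with probability $x$, we have $P'_j\ge(1-\rho)C'm_j\ge CKd_j$.

Over all sites, the total failure probability is at most $5Dx\le\varepsilon$.

When $P_j\le N_j$ for all $j$, the score equals $T\psi_\pi(\tilde X)$. Otherwise it is zero. Hence
$$|\mathbb ES_\pi-T\,\mathbb E\psi_\pi(\tilde X)|\le\varepsilon\cdot Tb/\varepsilon=Tb.$$
Proposition 3.5, applied given the pilot, then gives $|\mathbb ES_\pi-T\,\mathbb Ef_\pi(X')|\le2Tb$.

The shuffled queues built from $X'$ are i.i.d. sequences cut at the independent lengths $P'_j$. Extending them couples the simulation with a true run of $\pi$. A queue runs out only if that run overflows or some $P_j'<CKd_M(j)$. Averaging over $M$,
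$$J(\pi)-2T(\gamma_C(\pi)+\varepsilon)\le T\,\mathbb Ef_\pi(X')\le J(\pi).$$
Since $\varepsilon\le b$, the result follows. $\blacksquare$

#### A.2.3 Proof of Theorem 3.7

The scores are independent across logs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
$$|\bar S_\pi-\mathbb ES_\pi|\le(Vb/\varepsilon)\sqrt{2\iota/n}\le\sqrt2\,Vb.$$
Since $\bar S_{\hat\pi}\ge\bar S_\pi$, Proposition 3.6 gives
$$\mathsf{Subopt}_\Lambda(\hat\pi)-\mathsf{Subopt}_\Lambda(\pi)=J(\pi)-J(\hat\pi)\le2V\gamma_C(\pi)+(6+2\sqrt2)Vb.$$
Here $6+2\sqrt2<9$. Because $V_M^*-V_M^{\hat\pi}\ge0$, passing to the test prior costs at most the factor $C_\Lambda$.

For the two special cases, the choice $\eta=1/\log n$ gives $\varepsilon^{-2\eta}=O(1)$. In the MDP case, the condition on $K$ gives $\varepsilon=\sqrt{\iota/n}$, Lemma 3.3 gives $\gamma_C(\pi)\le b$, and $(1-\eta)/C\ge(1-2\eta)/C_0$. $\blacksquare$

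### A.3 Proofs Related to the Lower Bounds

#### A.3.1 Proof of Proposition 3.8

**Step 1 (A reduction).** Let $k=d-1$ and $T=km+q$. Let $(u,B)$ be a random element of $\mathbb R^k\times\{\pm1\}$ with $\|u\|_\infty\le\sqrt m/(2\sigma)$. Put
$$\Delta=\mathbb E\big|\mathbb E[B\mid u+Z]\big|,\qquad r=\mathbb E[B\mid u+\sqrt CZ],\qquad I=\mathbb Er^2.$$
We show that $I\le N/(2n)$ forces a gap of at least $q\Delta/8$.

For $\xi\in\{\pm1\}^N$, the prior $\Lambda_\xi$ draws $(u,B)$ and an independent uniform tag $i\in[N]$. It sets
$$w_l=\tfrac12+\sigma u_l/\sqrt m\in[0,1]\quad(l\le k),\qquad w_d=\xi_iB.$$
For each $l\le k$, there are $m$ rounds with action set $\{e_l,C^{-1/2}e_l\}$. The last $q$ rounds have action set $\{e_d,-e_d,\frac i{N+1}e_d\}$, which reveals the tag. The behavior policy plays the actions $C^{-1/2}e_l$ and then $e_d$. So $G=\operatorname{diag}(m/C,\dots,m/C,q)$ and $\gamma_C\equiv0$.

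The policy $\pi_\xi$ plays the actions $e_l$ and computes $u+Z$ from its average rewards. It then plays $\xi_i\operatorname{sign}(\mathbb E[B\mid u+Z])\,e_d$, with $\operatorname{sign}0=1$. Let $\Pi$ consist of these policies. Under $\Lambda_\xi$, the value of $\pi_\xi$ is $J_0+q\Delta$, where $J_0=m\sum_{l\le k}\mathbb Ew_l$.

Every permitted output $\pi$ satisfies
$$J_\xi(\pi)\le J_0+\frac qN\sum_i\xi_ic_i(\pi),\qquad|c_i(\pi)|\le\Delta,\tag{9}$$
with $c_i(\pi)$ independent of $\xi$. For $\pi=\pi_{\xi'}$, take $c_i=\xi_i'\Delta$. For $q=1$ and arbitrary $\pi$, take $c_i=\mathbb E[B\langle a_T,e_d\rangle\mid i]$.

To see that $|c_i|\le\Delta$ in the second case, note that the first $km$ rounds can be simulated from $u+Z$. Rewards of $e_l$ can be generated by sufficiency, and rewards of $C^{-1/2}e_l$ by scaling these and adding noise. In particular, (9) shows that $\pi_\xi$ is Bayes-optimal when $q=1$.

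A log is a randomized function of $(i,u+\sqrt CZ,\xi_iB)$, and the randomization does not depend on $\xi$. If two sign vectors differ in one coordinate, their log laws therefore have Hellinger affinity at least
$$1-\tfrac1N\big(1-\mathbb E\sqrt{1-r^2}\big)\ge1-I/N\ge1-\tfrac1{2n}.$$
By (9), the loss under $\xi$ is at least $\frac qN\sum_i(\Delta-\xi_ic_i(\hat\pi))$. Each summand is nonnegative, and its two values for $\xi_i=\pm1$ add to $2\Delta$. Average over $\xi$ and apply (2) in each coordinate, as in Assouad's lemma. The gap is at least $q\Delta/8$.

**Step 2 (Part (a)).** Take $k=1$ and $m=T-q$. Put $\nu=n/N$, $\ell=\log(4\nu)$ and $\omega^2=1+\ell/C$. For now, let $u\sim N(0,\ell)$ and $\mathbb E[B\mid u]=\sin\omega u$.

Given $u+\sqrt CZ$, the variable $u$ is Gaussian with variance $\ell C/(\ell+C)$. Hence
$$I\le e^{-\omega^2\ell C/(\ell+C)}=1/(4\nu).$$
In the other direction,
$$\Delta\ge\mathbb E[B\sin\omega(u+Z)]=\tfrac12e^{-\omega^2/2}(1-e^{-2\omega^2\ell})\ge\tfrac18\nu^{-1/(2C)}.$$

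Now clip $u$ at $\pm\sqrt m/(2\sigma)$, keeping $B$ unchanged. Clipping changes $u$ with probability $p\le2e^{-m/(8\sigma^2\ell)}\le1/(512\nu)$. The quantities $\Delta$ and $I$ are the suprema of $\mathbb E[Bf]$ and $\mathbb E[2Bf-f^2]$ over functions $|f|\le1$ of the respective observations. So they change by at most $2p$ and $4p$.

After clipping, $I\le1/(2\nu)$ and $\Delta\ge\nu^{-1/(2C)}/9$. Step 1 gives part (a).

**Step 3 (Part (b)).** We use a random wiretap code (Wyner, 1975). For a uniform sign $x$ and $s>0$, let
$$r_0=\mathbb E[x\mid sx+\sqrt CZ],\qquad\tau=\mathbb Er_0^2,\qquad z=e^{-s^2/2}.$$
Then $1-\tau\ge\mathbb E(1-|r_0|)=2\Phi(-s/\sqrt C)$, where $\Phi$ is the normal distribution function. Since $C>1$, a large enough $s$ satisfies
$$\tfrac12(1+\tau)(1+z)\le\big(1-\Phi(-s/\sqrt C)\big)(1+z)<1.$$
Fix $R$ with $1+\tau<R<2/(1+z)$, and let $W=\lceil R^k\rceil$. Draw $2W$ independent uniform words from $\{\pm s\}^k$, and label half of them $+1$ and half $-1$. Let $(u,B)$ be a uniformly chosen word and its label.

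Two words at Hamming distance $h$ are confused under the noise $Z$ with probability at most $z^h$. So nearest-word decoding has error at most $2W((1+z)/2)^k$, on average over the code.

Let $P_\pm$ be the law of $u+\sqrt CZ$ given $B=\pm1$. Let $\bar P$ be the corresponding law when $u$ is uniform on the whole cube. Independence of the words gives $\mathbb E\chi^2(P_\pm\|\bar P)\le(1+\tau)^k/W$. Since $I\le\mathbb E|r|=\mathrm{TV}(P_+,P_-)$, the average of $I$ over codes is at most $((1+\tau)/R)^{k/2}$.

Both averages decay exponentially in $k$. By Markov's inequality, for large $d$ some code has $\Delta\ge1/2$ and $I\le e^{-cd}/2$. Apply Step 1 with $N=1$ and $m=\lceil4\sigma^2s^2\rceil$. $\blacksquare$

#### A.3.2 Proof of Proposition 3.9

**Step 1 (The tasks).** Each episode starts at $s_0$ and moves to an absorbing state $x\in\{\pm1\}$. All $H$ rewards of the episode equal $x$. At $s_0$, action $0$ gives $\mathbb Ex=0$ and action $1$ gives $\mathbb Ex=\theta\in[-1,1]$.

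The behavior policy takes action $1$ at $s_0$ with probability $1/C$, and takes action $0$ in all other cases. Each absorbing state is reached with probability at least $1/4$. Take $h_j=\max\{1,H-1\}$ at the absorbing states and $h_j=1$ elsewhere. Then $\mu=1/(2C)$ is valid. Actions at absorbing states have no effect, and every policy that plays $0$ there has concentrability $C$.

Let $\ell=\log(4n)$. Let $k$ be the smallest odd integer $k\ge3$ with
$$A:=k(k+1)\ge\ell\,(K/C+\sqrt{K\ell}+2).$$
When $K/\ell^3$ exceeds a large absolute constant,
$$A/K\le\ell/C+1,\qquad A/K^2\le1/2,\qquad A^2/K^3\le1.\tag{10}$$

Let $P_k$ be the Legendre polynomial of degree $k$. It satisfies $|P_k|\le1$ on $[-1,1]$ and is orthogonal to $1$ and $\theta$. So
$$\Lambda_\pm(d\theta)=\tfrac12(1+\theta)(1\pm P_k(\theta))\,d\theta$$
are probability measures. Write $\bar P$ and $\bar{\mathbb E}$ for probability and expectation under their average. This average is the uniform prior updated by one fictitious outcome $x_0=+1$.

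**Step 2 (The logs are close).** We use the following result of Derriennic (1981). Let $\theta$ be uniform on $[-1,1]$, and let $X$ consist of $N$ conditionally independent signs with mean $\theta$. Then $P_k$ is an eigenfunction of $f\mapsto\mathbb E[\mathbb E[f(\theta)\mid X]\mid\theta]$, with eigenvalue
$$\lambda_k(N)=\prod_{i=1}^k\frac{(N+1-i)_+}{N+1+i}.$$
It follows that $\mathbb E(\mathbb E[P_k\mid X])^2=\lambda_k(N)/(2k+1)$. The inequality $(1-y)/(1+y)\le e^{-2y}$ gives $\lambda_k(N)\le e^{-A/(N+1)}$.

Under $\Lambda_\pm$, a log has density $1\pm r$ relative to $\bar P$, where $r=\bar{\mathbb E}[P_k(\theta)\mid\text{log}]$. The log takes action $1$ a number $N\sim\mathrm{Bin}(K,1/C)$ of times, independently of $\theta$. Conditioning on $x_0=+1$ costs at most a factor $2$. Therefore
$$\bar{\mathbb E}r^2\le\mathbb Ee^{-A/(N+2)}\le e^{-\ell}+\Pr\big(N>K/C+\sqrt{K\ell}\big)\le\frac1{2n}.$$
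The affinity of the two log laws is $\bar{\mathbb E}\sqrt{1-r^2}\ge1-\frac1{2n}$, so (2) applies.

**Step 3 (The priors disagree at a tie).** Let $m=K/2$. Suppose action $1$ has been taken $K-1$ times and $x_0+\dots+x_{K-1}=0$. For any such outcome sequence $x$,
$$\mathbb E_\pm[\theta\,\mathbf 1_x]=\pm\bar P(x)\frac{R_m}{K+3},\qquad R_i:=\frac{\int\theta(1-\theta^2)^iP_k(\theta)\,d\theta}{\int\theta^2(1-\theta^2)^i\,d\theta}.\tag{11}$$
Here we used $\int\theta^2(1-\theta^2)^m=\int(1-\theta^2)^m/(2m+3)$.

To bound $R_m$, let $\mathcal Lf=((1-\theta^2)f')'$ and $f_i=\theta(1-\theta^2)^i$. The operator $\mathcal L$ is symmetric on polynomials, and
$$\mathcal LP_k=-AP_k,\qquad\mathcal L\theta=-2\theta,\qquad\mathcal Lf_i=4i^2f_{i-1}-(2i+1)(2i+2)f_i.$$
Integrating the last identity against $P_k$ and against $\theta$ gives
$$R_{i-1}=R_i\Big(1-\frac{A-2}{4i^2+6i}\Big).$$
As $i\to\infty$, the weight $\theta^2(1-\theta^2)^i$ concentrates at $0$, so $R_i\to P_k'(0)$. Also $|P'_k(0)|=k!!/(k-1)!!\ge1$. Using (10) and $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$,
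$$|R_m|\ge\prod_{i>m}\Big(1-\frac A{4i^2}\Big)\ge\exp\Big(-\frac A{2K}-\frac{A^2}{2K^3}\Big)\ge\Delta:=e^{-1}(4n)^{-1/(2C)}.\tag{12}$$

**Step 4 (Every policy pays).** Let $g_\pm(\pi)$ be the gap between $\pi$ and the Bayes-optimal value under $\Lambda_\pm$. We claim that
$$g_+(\pi)+g_-(\pi)\ge\frac{H\Delta}{(K+3)(K^2-1)}.\tag{13}$$
By linearity, we may assume that $\pi$ is deterministic. By the performance difference identity, each gap is a sum over histories of the probability of the history times the nonnegative loss of the chosen action.

Let $v_j(h)$ be the optimal value of $j$ further episodes from the posterior at history $h$. Suppose $j$ episodes remain. Action $0$ gives no information and has mean reward zero, so it loses $v_j(h)-v_{j-1}(h)$. This is at least $H\,\mathbb E_\pm[\theta\mid h]$, because one can follow the optimal $(j-1)$-episode policy and then take action $1$.

Let $\mathcal B$ be the set of sequences $(x_1,\dots,x_{K-1})$ whose sums $\Sigma_t=x_0+\dots+x_t$ are positive for $t\le K-2$ and zero at $t=K-1$. There are $\binom{2m}m/(2(2m-1))$ of them, a Catalan number. Each has $\bar P$-probability $2\,m!^2/(2m+1)!$. Hence $\bar P(\mathcal B)=1/(K^2-1)$.

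Follow $\pi$ along a sequence $x\in\mathcal B$. There are two cases.

- The policy first takes action $0$ at $s_0$ after $t\le K-2$ outcomes. This history contributes to $g_++g_-$ at least
$$2H\,\bar{\mathbb E}[\theta\,\mathbf 1_{x_{1:t}}]=2H\bar P(x_{1:t})\frac{\Sigma_t}{t+3}\ge\frac{2H\bar P(x_{1:t})}{K+1}.$$
- The policy reaches the last episode having seen all of $x$. By (11) and (12), its final action is wrong for one prior and contributes at least $H\bar P(x)\Delta/(K+3)$.

In either case, the history contributes at least $H\Delta/(K+3)$ times its $\bar P$-probability. The distinct histories obtained in this way include a prefix of every $x\in\mathcal B$, so their total probability is at least $\bar P(\mathcal B)$. This proves (13).

By (2) and (13), every learner has expected gap at least $H\Delta/(16(K+3)(K^2-1))$ under one of the two priors. Since $H=T/K$, this is at least $c\,TK^{-4}n^{-1/(2C)}$. $\blacksquare$
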